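\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathsf{Pr}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cx}{\preceq_{\mathsf{cx}}}
\newcommand{\Rref}{R_{\mathsf{ref}}}
\newcommand{\Rctx}{R_{\mathsf{ctx}}}
\newcommand{\dd}{\,\mathsf{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Probabilistic reachability with contextual uncertainties under convex constraints: a horizon-free guarantee for feedback control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The disturbances acting on a control system are often \emph{contextual}: their law depends on the state, the input and the environment. This paper bounds what is lost when that dependence is not modelled. We assume that the safe input--disturbance sequences form a closed convex set, that inputs lie in a compact convex set, that past disturbances are observed, and that every conditional disturbance law is dominated in convex order by a log-concave reference law. We prove that if some feedback policy fails with probability at most $\alpha>0$ under independent reference disturbances, then a single policy fails with probability at most $160\alpha$ under all such contextual disturbances. The constant depends neither on the horizon nor on any dimension, and the constraints and the reference are left unchanged. The policy averages the optimal inputs of two virtual trajectories. We also treat bounded convex costs and show that the best constant exceeds $e$. For bounded, conditionally centered disturbances whose laws vary by a known amount within each of finitely many cells of contexts, a valid reference can be learned from a number of samples independent of the horizon and of $\alpha$.
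\end{abstract}

\noindent\textit{Key words:} Probabilistic reachability, contextual uncertainties, chance constraints, convex order, log-concave measures, distributionally robust control.

\section{Introduction}

A safety-critical controller must keep the whole state trajectory in a prescribed tube with probability close to one. When the disturbances are independent and their law is known, dynamic programming gives the smallest achievable failure probability \cite{Abate}. For linear dynamics, convex constraints and log-concave disturbances, the value functions are log-concave, so each step of the recursion is a convex problem \cite{Vinod}. When only samples are available, the scenario approach certifies a failure probability $\alpha$ from a number of independent trajectories of order $1/\alpha$ \cite{Campi}.

Shen, Wang, Hashimoto, Wu and Gros \cite{Shen} point out that the disturbance law often depends on the state and the environment, and that ignoring this dependence biases the computed reachable sets. They call such uncertainties \emph{contextual}. Their remedy is to estimate the conditional density and resample trajectories from the estimate, and they propose controller design as the next step. A general obstacle to this route is that an error $\varepsilon$ in total variation at each step can change a $k$-step probability by about $k\varepsilon$. Small risks and long horizons therefore call for very accurate models. It is natural to ask how much a safe controller needs to know about the context.

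One alternative is to protect against a whole family of conditional laws. This leads to a dynamic game over probability measures \cite{Yang}, or to tubes derived from covariance or sub-Gaussian bounds \cite{Kohler,Liu}. For expected quadratic costs, the worst case over suitable families is a Gaussian model \cite{Taskesen}. For expectations of convex functions, the convex order compares dependent sequences with independent ones; see \cite{Davis,vanHandel} for recent work. A failure probability, however, is not a convex cost, and an optimal safety controller is in general nonlinear. We know of no earlier result that compares the optimal robust failure probability over a convex-order family with the optimum for its independent reference, uniformly in the horizon.

This work gives such a comparison for convex safety problems with observed disturbances and compact convex input sets. If all conditional laws are dominated in convex order by log-concave references, then the optimal worst-case failure probability is at most $160$ times the optimal failure probability under the references (Theorem~\ref{thm:main}). The conditional laws may be discrete or multimodal, and they may depend on the whole past in any measurable way. The controller does not need to know them.

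The same construction nearly preserves a bounded convex cost, in exchange for a larger risk (Theorem~\ref{thm:cost}). No constant exists if convexity, log-concavity or domination is removed, and the best constant is larger than $e$ (Theorem~\ref{thm:limits}). Under boundedness, centering and regularity assumptions, a reference can be learned from context--disturbance pairs, with a sample size that involves neither the horizon nor the risk level (Theorem~\ref{thm:data}).

Two earlier ideas enter the proof. Writing one process as an average of reference processes goes back to Hajek \cite{Hajek}. Decomposing a measure into log-concave pieces with prescribed barycenters is a tool of Hua, Song and Tudose \cite{Hua}. The new ingredient is a two-point inequality (Lemma~\ref{lem:split}) that makes averaging work when no exact average exists.

\section{Problem statement}

\subsection{System description}

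Consider the system
\begin{equation}\label{eq:system}
x_{j+1}=f_j(x_j,u_j,w_j),\qquad j=0,\dots,k-1,
\end{equation}
with state $x_j\in\R^n$, input $u_j\in\U\subset\R^m$ and disturbance $w_j\in\R^s$. As in \cite{Shen}, the initial state and a sequence of environment variables $v_j$ are given. The context at time $j$ is $\xi_j=(x_j,u_j,v_j)$. The history is
\[
y_j=(u_0,w_0,\dots,u_{j-1},w_{j-1}),
\]
and $y_0$ is empty. A \emph{policy} $\pi$ chooses $u_j\in\U$ as a Borel function of $y_j$. Thus past disturbances are observed, as is the case when they are additive and the state is measured.

Let $\K$ be the set of complete histories $y_k$ whose trajectories meet the safety specification. A history is \emph{viable} if it is an initial segment of an element of $\K$.

\begin{assumption}\label{as:convex}
The set $\K$ is closed and convex. The set $\U$ is nonempty, compact and convex.
\end{assumption}

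The condition on $\K$ holds for affine dynamics with closed convex constraints on the state--input trajectory, including tubes of convex polynomial sublevel sets. It also holds for nonlinear dynamics whose components are convex in $(x,u,w)$ and nondecreasing in $x$, with constraints $q_j(x_j)\le1$ for convex nondecreasing $q_j$. Section~\ref{sec:example} treats a nonlinear system that satisfies it after a change of input.

For laws $\nu,\mu$ on $\R^s$ with finite means, write $\nu\cx\mu$ if $\int\varphi\dd\nu\le\int\varphi\dd\mu$ for every convex $\varphi:\R^s\to\R$. In particular, the two means agree. A law is \emph{log-concave} if it has a log-concave density on some affine subspace; point masses are included.

A \emph{contextual disturbance} $P$ is a sequence of Borel kernels $P_j(\mathsf{d}w\,|\,y_j,u_j)$ giving the conditional law of $w_j$. This covers laws of the form $p(\cdot\,|\,\xi_j)$.

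\begin{assumption}\label{as:dom}
There are log-concave \emph{reference laws} $\mu_0,\dots,\mu_{k-1}$ such that $P_j(\cdot\,|\,y,u)\cx\mu_j$ for every viable history $y$ and every $u\in\U$.
\end{assumption}

\begin{remark}
The reference $\mathcal N(0,\Sigma)$ dominates $\mathcal N(0,\Sigma(\xi))$ whenever $\Sigma(\xi)\preceq\Sigma$. The uniform law on $[-2r,2r]$ dominates every centered law on $[-r,r]$. A universal multiple of a standard Gaussian vector dominates every centered $1$-sub-Gaussian vector \cite{vanHandel}. Mixtures of dominated laws are dominated, so unobserved contexts are covered too.
\end{remark}

\subsection{Problem formulation}

Fix the reference laws and let $\mathcal P$ be the family of all $P$ satisfying Assumption~\ref{as:dom}. It contains the model $P^{\mathsf{ref}}$ in which $w_j\sim\mu_j$ independently of the past. With $R(\pi,P):=\Prob\{y_k\notin\K\}$, define
\[
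\Rref:=\inf_\pi R(\pi,P^{\mathsf{ref}}),\qquad
\Rctx:=\inf_\pi\sup_{P\in\mathcal P}R(\pi,P).
\]
The first is the value of a classical stochastic reachability problem. The second is the value of a game in which an opponent sees the input and then selects a disturbance law. Clearly $\Rref\le\Rctx$. The problem is to bound $\Rctx$ in terms of $\Rref$.

\subsection{Challenging issue and the goals of the paper}

Three natural approaches fall short.

First, a controller validated under the reference carries no guarantee. Let $w_0$ be standard Gaussian, let the constraint be $u_1\le0$, and take $u_1=(1-|w_0|/\delta)_+$. The risk is $O(\delta)$ under the reference, and it equals one for the dominated disturbance $w_0=0$.

Second, affine policies keep the set of safe disturbance sequences convex, but they can be far from optimal. Let $w_0=(a,b)$ be uniform on $[-1,1]^2$ and require $|a+b|-1\le u_1\le1-|a-b|$. The policy $u_1=|a+b|-1$ never fails. Every affine policy fails with positive probability, because the constraint forces $u_1=ab$ at the four corners.

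Third, one could try to write the disturbance as an average of a few reference disturbances, run one controller on each, and average the inputs. Such a representation need not exist. The variable $X=\sqrt{2/\pi}\,\mathrm{sign}(G)$ is dominated by a standard Gaussian $G$. If $X$ were a fixed convex combination of standard Gaussians, the equality $\E|X|=\E|G|$ would force them all to have the same sign, and $X$ would be unbounded. The representation in \cite{Hua} uses a \emph{sum} of three Gaussians, so it enlarges the reference.

The goals of this paper are therefore
\begin{itemize}
\item to construct one policy whose risk over $\mathcal P$ is within a universal factor of $\Rref$, with the same constraints and the same reference;
\item to control a convex cost at the same time;
\item to determine which assumptions are needed;
\item to obtain a valid reference from finitely many samples.
\end{itemize}

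\section{The proposed algorithm}

\subsection{The reference problem}

Let $V_k$ be an upper semicontinuous log-concave function of $y_k$ with values in $[0,1]$. The main case is $V_k=\mathbf 1_\K$. Define
\begin{equation}\label{eq:dp}
V_j(y):=\max_{u\in\U}\int V_{j+1}(y,u,w)\,\mu_j(\mathsf{d}w),\qquad h_j:=1-V_j .
\end{equation}
Fatou's lemma and compactness of $\U$ show that each $V_j$ is upper semicontinuous, and a Borel maximizer $u_j^*(y)$ exists \cite[Proposition 7.33]{Bertsekas}. Each $V_j$ is log-concave, because this property is preserved by integration against a log-concave law \cite{Prekopa} and by maximization over a convex set; compare \cite{Vinod}. By backward induction, $h_0$ is the minimum of $\E[1-V_k(y_k)]$ over all policies under $P^{\mathsf{ref}}$. For $V_k=\mathbf 1_\K$ this gives $h_0=\Rref$.

\subsection{The two-shadow controller}

The controller maintains two virtual histories $y_j^+$ and $y_j^-$, called shadows, whose midpoint is the true history. It scores them with
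\begin{equation}\label{eq:psi}
\psi(t):=\frac{1-e^{-50t}}{1-e^{-1}}.
\end{equation}
This function is increasing and strictly concave, with $\psi(0)=0$ and $\psi(1/50)=1$.

\begin{algo}\label{alg}
Fix a tolerance $\varepsilon>0$ and let $y_0^\pm$ be empty. For $j=0,\dots,k-1$:
\begin{enumerate}
\item Set $u_j^\pm=u_j^*(y_j^\pm)$ and apply $u_j=(u_j^++u_j^-)/2$.
\item Observe $w_j$ and choose $z_j\in\R^s$ that minimizes, to within $\varepsilon$,
\begin{equation}\label{eq:step}
z\mapsto\psi\big(h_{j+1}(y_j^+,u_j^+,w_j+z)\big)+\psi\big(h_{j+1}(y_j^-,u_j^-,w_j-z)\big).
\end{equation}
\item Set $y_{j+1}^\pm=(y_j^\pm,u_j^\pm,w_j\pm z_j)$.
\end{enumerate}
\end{algo}

Taking $z_j=0$ throughout would give the optimal reference policy. Since $h_{j+1}$ need not be convex, a less dispersed disturbance can raise its expected value, and a step-by-step bound on these increases grows with the horizon. Moving the shadows apart produces a gain from the concavity of $\psi$. The next two lemmas show that this gain covers the loss at every step.

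\begin{lemma}\label{lem:decomp}
Let $\mu$ be log-concave and $\nu\cx\mu$. There is a probability measure $\Pi$ on the set of log-concave laws such that $\int\eta\,\Pi(\mathsf{d}\eta)=\mu$ and the barycenter of $\eta$ has law $\nu$ under $\Pi$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:decomp}. This is a limiting form of \cite[Proposition 3.3]{Hua}.
\end{proof}

\begin{lemma}\label{lem:split}
Let $\eta$ be a log-concave law on $\R^s$ with barycenter $\bar w$. Let $h^\pm:\R^s\to[0,1]$ be Borel functions with $1-h^\pm$ log-concave, and suppose that $a^\pm:=\int h^\pm\dd\eta\le1/50$. Then some $z\in\R^s$ satisfies
\[
\psi\big(h^+(\bar w+z)\big)+\psi\big(h^-(\bar w-z)\big)\le\psi(a^+)+\psi(a^-).
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:split}.
\end{proof}

Lemma~\ref{lem:split} has no multiplicative or additive loss, so it can be iterated over any horizon.

\subsection{Horizon-free guarantees}

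\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:convex} holds and that the reference laws are log-concave. Let $\alpha>0$ satisfy $\Rref\le\alpha$. Then Algorithm~\ref{alg}, with $V_k=\mathbf 1_\K$ and $\varepsilon=\alpha/k$, defines a policy $\pi$ such that $R(\pi,P)\le160\alpha$ for every $P$ satisfying Assumption~\ref{as:dom}. Consequently,
\[
\Rref\le\Rctx\le160\,\Rref .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Suppose, for example, that feedback can make a tube satisfying Assumption~\ref{as:convex} a $(1-\alpha)$-probabilistic reachable set of trajectories under the reference. Then one controller makes that same tube a $(1-160\alpha)$-probabilistic reachable set for every dominated contextual law.

The next result adds a performance objective, as in chance-constrained optimal control.

\begin{theorem}\label{thm:cost}
Suppose that Assumption~\ref{as:convex} holds and that the reference laws are log-concave. Let $c:\K\to[0,1]$ be convex and continuous. Suppose that under $P^{\mathsf{ref}}$ some policy has risk at most $\alpha>0$ and cost $\E[c(y_k);\,y_k\in\K]\le J$. Let $0<\gamma\le1/160$. Then Algorithm~\ref{alg}, with $V_k=e^{-\gamma c}\mathbf 1_\K$ and $\varepsilon$ small enough, satisfies for every $P\in\mathcal P$
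\[
R(\pi,P)\le160(\alpha+\gamma J),\qquad
\E[c(y_k);\,y_k\in\K]\le J+\frac{\alpha}{\gamma}+26\gamma .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For fixed $\delta\in(0,1)$ and small $\alpha$, the choice $\gamma=\alpha/\delta$ gives risk $O(\alpha/\delta)$ and cost at most $J+\delta+O(\alpha/\delta)$.

We now turn to the role of the assumptions.

\begin{theorem}\label{thm:limits}
\leavevmode
\begin{enumerate}
\item[(a)] The ratio $\Rctx/\Rref$ is unbounded if either convexity of $\K$ or log-concavity of the reference is dropped.
\item[(b)] Let $\mu,\nu$ have finite means, and suppose that $\nu\cx\mu$ fails. There are closed convex sets $\K$ for which, as $k\to\infty$, the risk of every policy tends to zero under i.i.d.\ disturbances with law $\mu$ and to one under i.i.d.\ disturbances with law $\nu$.
\item[(c)] There is a problem with $k=2$ and $m=s=1$ that satisfies the hypotheses of Theorem~\ref{thm:main} and has $\Rctx>e\,\Rref$.
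\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:limits}.
\end{proof}

The best constant in Theorem~\ref{thm:main} thus lies in $(e,160]$. We have not tried to optimize the upper bound.

\subsection{Probabilistic feasibility with finite samples}

We return to the data of \cite{Shen}, a set of pairs $\mathcal D_N=\{(\xi^{(i)},w^{(i)})\}_{i=1}^N$. The recorded contexts are regarded as fixed, and the $w^{(i)}\sim p(\cdot\,|\,\xi^{(i)})$ are independent. Let $W_1$ denote the $1$-Wasserstein distance for the Euclidean norm $|\cdot|$.

\begin{assumption}\label{as:data}
For every $\xi$ in a set $\Xi$, the law $p(\cdot\,|\,\xi)$ has mean zero and is supported in $\{|w|\le b\}$. The set $\Xi$ is partitioned into $L$ cells, each containing at least $M$ recorded contexts. Within a cell, $W_1(p(\cdot\,|\,\xi),p(\cdot\,|\,\xi'))\le\varrho$. The partition, $b$ and $\varrho$ are known.
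\end{assumption}

Choose a centered log-concave candidate $\mu$ with
\[
\kappa:=\min_{|\theta|=1}\int(\ip\theta w-b)_+\,\mu(\mathsf{d}w)>0,
\]
for instance a nondegenerate Gaussian. Define
\begin{equation}\label{eq:lambda}
\lambda(\nu):=\sup\Big\{\int\varphi\dd\nu:\ \varphi\text{ convex},\ \varphi\ge0=\varphi(0),\ \int\varphi\dd\mu\le1\Big\}.
\end{equation}
Let $\hat\nu_l$ be the empirical disturbance law in cell $l$. For $\beta\in(0,1)$ and any $r>0$, set
\[
\epsilon_M:=\varrho+2r+b\sqrt{\frac{(1+2b/r)^s}{M}}+b\sqrt{\frac{2\ln(L/\beta)}{M}},\qquad
\hat t:=\max\Big\{1,\ \max_l\lambda(\hat\nu_l)+\frac{\epsilon_M}{\kappa}\Big\}.
\]
Let $\hat\mu$ be the image of $\mu$ under $w\mapsto\hat tw$.

\begin{theorem}\label{thm:data}
Under Assumption~\ref{as:data}, the following hold together with probability at least $1-\beta$.
\begin{enumerate}
\item[(a)] $p(\cdot\,|\,\xi)\cx\hat\mu$ for every $\xi\in\Xi$. Hence the guarantees of Theorems~\ref{thm:main} and~\ref{thm:cost} with $\mu_j=\hat\mu$ apply to the true system. They do so simultaneously for all horizons, risk levels and problems that satisfy Assumption~\ref{as:convex} and whose contexts lie in $\Xi$ while the history is viable.
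\item[(b)] If $\mu$ itself dominates every $p(\cdot\,|\,\xi)$, $\xi\in\Xi$, then $\hat t\le1+2\epsilon_M/\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:data}.
\end{proof}

The estimation error is absorbed by a single rescaling of the reference and does not accumulate over time. The number of samples needed to make this rescaling small depends on the disturbance dimension and on the number of cells, but not on $k$ or $\alpha$.

\section{Example}\label{sec:example}

\subsection{Description}

The quadrotor of \cite{Shen} has the form
\[
x_{j+1}=Ax_j+B\big(a_j/m_j-\phi_jD(x_j)\big)+\omega_j .
\]
Here $a_j\in\R^2$ is the thrust, and $D(x)=(|v_x|v_x,|v_y|v_y)^\top$ is the drag determined by the two velocities. The mass $m_j\in[0.75,1.25]$ and the drag coefficient $\phi_j\in[0.4,0.6]$ are random. Suppose only that $1/m_j$ and $\phi_j$ have known constant conditional means $\iota$ and $\bar\phi$, and that $\omega_j\sim\mathcal N(0,\Sigma)$ is independent of the past and of $(m_j,\phi_j)$. Setting $a_j=(u_j+\bar\phi D(x_j))/\iota$ gives
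\[
x_{j+1}=Ax_j+Bu_j+w_j,\qquad w_j=Bd_j+\omega_j,
\]
where $d_j=(1/m_j-\iota)a_j-(\phi_j-\bar\phi)D(x_j)$. The law of $w_j$ depends nonlinearly on the state, and it also depends on the input.

We require $u_j\in\U$ and $x_j\in\mathcal T_j$, where the closed convex sets $\mathcal T_j$ describe a flight corridor with bounded velocities. The corridor replaces the nonconvex obstacle constraint of \cite{Shen}, which our results do not cover.

\subsection{Results and discussions}

While the history is viable, $d_j$ is conditionally centered and lies in a fixed square $[-r,r]^2$. Randomly rounding its coordinates to $\pm r$ without bias shows that it is dominated by a centered law on the four corners. Such a law is a mixture of the symmetric two-point laws on the two diagonals. Both of these are dominated by
\[
Z=U_1(1,1)^\top+U_2(1,-1)^\top,
\]
where $U_1,U_2$ are independent and uniform on $[-2r,2r]$, as one sees by conditioning on the sign of $U_1$ or $U_2$.

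Assumption~\ref{as:dom} therefore holds with the log-concave law of $BZ+\omega$, where $\omega\sim\mathcal N(0,\Sigma)$ is independent of $Z$. If the corridor can be followed with failure probability $10^{-6}$ under this reference, Algorithm~\ref{alg} follows it with failure probability at most $1.6\times10^{-4}$. This holds for every flight duration and every admissible dependence of mass and drag on the past.

\section{Conclusions}

For convex safety problems with observed disturbances, a log-concave upper bound in convex order is enough information about contextual uncertainty. The optimal failure probability under that bound determines the optimal worst-case failure probability within a factor of $160$, for every horizon and dimension.

Several questions remain. The controller needs the reference value functions and solves the generally nonconvex problem \eqref{eq:step}, so we make no claim of computational efficiency. The best constant is unknown. We also do not know whether the policy $u_j^*$ itself, without shadows, admits a horizon-free bound.

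\appendix

\section{Proof of Lemma~\ref{lem:decomp}}\label{app:decomp}

Let $\mathcal L$ be the set of log-concave laws on $\R^s$, with the weak topology. It is closed, and a weakly convergent sequence in $\mathcal L$ has uniformly exponential tails \cite{Borell}. Hence the barycenter is continuous on $\mathcal L$.

The set of probability measures $\Pi$ on $\mathcal L$ with $\int\eta\,\Pi(\mathsf{d}\eta)=\mu$ is weakly closed. It is also tight. Indeed, take compact sets $C_i$ with $\mu(C_i^c)\le\delta4^{-i}$ for $i\ge1$. By Markov's inequality, $\Pi$ gives mass at least $1-\delta$ to the compact set $\{\eta\in\mathcal L:\eta(C_i^c)\le2^{-i}\text{ for all }i\}$. The set $\mathcal C$ of barycenter laws of such $\Pi$ is therefore compact. We must show that $\nu\in\mathcal C$.

Conditional expectations over refining finite partitions approximate $\nu$ weakly by finitely supported laws that are still dominated by $\mu$. So we may assume $\nu=\sum_ip_i\delta_{x_i}$. Following \cite{Hua}, for a tuple $\ell=(\ell_i)$ of affine functions put
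\[
F(\ell):=\int\ln\sum_ie^{\ell_i}\dd\mu-\sum_ip_i\ell_i(x_i).
\]
The integrand is convex and is at least each $\ell_i$, so $\nu\cx\mu$ gives $F\ge0$. Also, $F$ is continuously differentiable in the coefficients of $\ell$. At a minimizer of $F+\delta|\ell|^2$ we have $|\nabla F|=2\delta|\ell|\le2\sqrt{\delta F(0)}$, which tends to zero with $\delta$.

Put $q_i=e^{\ell_i}/\sum_le^{\ell_l}$. The components of $\nabla F$ are
\[
\int q_i\dd\mu-p_i\qquad\text{and}\qquad\int wq_i(w)\,\mu(\mathsf{d}w)-p_ix_i .
\]
The functions $q_i$ are positive and log-concave, and they sum to one. Thus $\mu=\sum_iq_i\mu$ is a mixture of log-concave laws whose weights tend to $p_i$ and whose barycenters tend to $x_i$. Since $\mathcal C$ is closed, $\nu\in\mathcal C$. \qed

\section{Proof of Lemma~\ref{lem:split}}\label{app:split}

Translate so that $\bar w=0$, and let $Z\sim\eta$. If $Z=0$ almost surely, take $z=0$. Otherwise, work in the linear span of the support of $\eta$, where $Z$ has a density. On this space
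\[
\|\theta\|:=\E\ip\theta Z_+=\tfrac12\E|\ip\theta Z|
\]
is a norm. The set
\[
\mathcal B:=\{z:\ip\theta z\le\tfrac23\|\theta\|\text{ for all }\theta\}
\]
is compact, convex and symmetric, and $\max_{z\in\mathcal B}\ip\theta z=\frac23\|\theta\|$.

\medskip\noindent\textbf{Step 1: one-dimensional estimates.}
We use two classical facts about a real random variable $X$ with a log-concave density; see \cite[Section 5]{Lovasz}. The first is Gr\"unbaum's inequality, $\Prob\{X>\E X\}\ge1/e$. The second is that $\E X^2\le2(\E X)^2$ when $X\ge0$. We also use that linear images and restrictions to half-lines preserve log-concavity, and that $t\mapsto\Prob\{X>t\}$ is log-concave \cite{Prekopa}.

Fix $\theta\ne0$ and write $\zeta=\ip\theta Z$, $\tau=\|\theta\|$ and $p=\Prob\{\zeta>0\}$. Then $1/e\le p\le1-1/e$. The second fact, applied conditionally on $\zeta>b$, gives
\begin{equation}\label{eq:moment}
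\E(\zeta-b)_+^2\le\frac{2\,(\E(\zeta-b)_+)^2}{\Prob\{\zeta>b\}}
\end{equation}
whenever the denominator is positive. Taking $b=0$ for both $\zeta$ and $-\zeta$ yields
\begin{equation}\label{eq:var}
\E\zeta_+^2\le2e\tau^2,\qquad \E\zeta^2\le\frac{2\tau^2}{p(1-p)}\le9\tau^2 .
\end{equation}
Conditionally on $\zeta>0$, the mean of $\zeta$ is $\tau/p$. Hence $\Prob\{\zeta>\tau/p\}\ge p/e$. Log-concavity of the tail between $0$ and $\tau/p$ now gives
\begin{equation}\label{eq:depth}
\Prob\{\zeta>\tfrac23\tau\}\ge pe^{-2p/3}\ge e^{-1-2/(3e)}>0.28 .
\end{equation}
Since $2/0.28-1<2.5^2$, inequalities \eqref{eq:moment} and \eqref{eq:depth} imply
\begin{equation}\label{eq:sd}
\sqrt{\operatorname{Var}(\zeta-b)_+}\le2.5\,\E(\zeta-b)_+\qquad\text{for }0\le b\le\tfrac23\tau .
\end{equation}

\medskip\noindent\textbf{Step 2: an affine upper bound on $\mathcal B$.}
Let $h$ be either of $h^\pm$, and let $a=\E h(Z)\le0.02$. We claim that there is a linear function $\ell$ such that, with $\Delta:=\max_{\mathcal B}\ell$,
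\begin{equation}\label{eq:affine}
\Delta\le0.015\qquad\text{and}\qquad h(z)\le a+11\Delta^2+\ell(z)\quad\text{for all }z\in\mathcal B .
\end{equation}

Write $h=g(H)$, where $H$ is convex with values in $[0,\infty]$ and $g(t)=1-e^{-t}$. Extend $g$ by $g(t)=t$ for $t<0$. Then $g$ is increasing and concave, and $g'$ is $1$-Lipschitz. So every square-integrable $X$ satisfies
\begin{equation}\label{eq:taylor}
\E g(X)\ge g(\E X)-\tfrac12\operatorname{Var}X .
\end{equation}

Every $z\in\mathcal B$ lies in the interior of $\{H<\infty\}$. Otherwise there would be $\theta\ne0$ with $H=\infty$ on $\{x:\ip\theta x>\ip\theta z\}$, and \eqref{eq:depth} would give $a>0.28$. Thus $H$ has subgradients throughout $\mathcal B$. Fix $\theta_0\in\partial H(0)$ and put
\[
\delta:=\|\theta_0\|,\qquad v:=e^{-H(0)}=1-h(0).
\]

For $t\in[0,1]$ we have $H(Z)\ge t\ip{\theta_0}Z_+$. Using $g(x)\ge x-x^2/2$ and \eqref{eq:var}, we get $a\ge t\delta-e(t\delta)^2$. The right side exceeds $0.02$ when $t\delta=0.022$. Therefore $\delta<0.022$.

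Next, apply \eqref{eq:taylor} to $H(0)+\ip{\theta_0}Z\le H(Z)$. By \eqref{eq:var},
\begin{equation}\label{eq:center}
h(0)\le a+4.5\delta^2 .
\end{equation}
In particular $v\ge0.977$.

Let $Q(x):=H(x)-H(0)-\ip{\theta_0}x$. This function is convex and nonnegative, and $Q(0)=0$. Fix $z\in\mathcal B$ and put $\rho=Q(z)$. We strengthen \eqref{eq:center} to
\begin{equation}\label{eq:curv}
h(0)+v\rho\le a+4.5\delta^2 .
\end{equation}
We may assume $\rho>0$. Take $\theta\in\partial Q(z)$ and set $b=\ip\theta z-\rho$, so that $Q(x)\ge\ip\theta x-b$ for all $x$. Setting $x=0$ shows that $b\ge0$, and hence $\theta\neq0$. Also $b\le\ip\theta z\le\frac23\|\theta\|$. The variable $T:=(\ip\theta Z-b)_+$ satisfies $T\le Q(Z)$ and
\[
\E T\ge\|\theta\|-b\ge\tfrac32\ip\theta z-b\ge\tfrac32\rho .
\]
Consequently, for every $t\in[0,\frac32\rho]$,
\[
H(Z)\ge X:=H(0)+\ip{\theta_0}Z+t\,T/\E T .
\]
The mean of $X$ is $H(0)+t$. By \eqref{eq:var} and \eqref{eq:sd}, its standard deviation is at most $3\delta+2.5t$. Since $g(H(0)+t)\ge h(0)+vt-t^2/2$, inequality \eqref{eq:taylor} gives
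\[
a\ge h(0)-4.5\delta^2+t\,(v-7.5\delta-3.625t).
\]
If also $t\le0.04$, then $7.5\delta+3.625t\le0.31\le v/3$. Hence
\begin{equation}\label{eq:boot}
a\ge h(0)-4.5\delta^2+\tfrac23vt\qquad\text{for }0\le t\le\min\{\tfrac32\rho,\,0.04\}.
\end{equation}
At $t=0.04$ the right side would exceed $0.023$, which is impossible. So $\frac32\rho<0.04$, and taking $t=\frac32\rho$ in \eqref{eq:boot} proves \eqref{eq:curv}.

By concavity of $g$ and \eqref{eq:curv},
\[
h(z)\le h(0)+v\big(\ip{\theta_0}z+\rho\big)\le a+4.5\delta^2+v\ip{\theta_0}z .
\]
Take $\ell(z)=v\ip{\theta_0}z$. Then $\Delta=\frac23v\delta\le0.015$ and $4.5\delta^2=10.125\,\Delta^2/v^2\le11\Delta^2$. This proves \eqref{eq:affine}.

\medskip\noindent\textbf{Step 3: choice of the split.}
Let $\ell^\pm,\Delta^\pm$ be given by \eqref{eq:affine} for $h^\pm$, and put $c^\pm=e^{-50a^\pm}$. By \eqref{eq:psi}, it suffices to find $z$ with
\[
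G(z):=e^{-50h^+(z)}+e^{-50h^-(-z)}\ge c^++c^- .
\]
For $z\in\mathcal B$, inequality \eqref{eq:affine} and $e^x\ge1+x$ give
\begin{align*}
\frac{G(z)+G(-z)}2&\ge\sum_\pm c^\pm e^{-550(\Delta^\pm)^2}\cosh\big(50\ell^\pm(z)\big)\\
&\ge\sum_\pm c^\pm\Big(1-550(\Delta^\pm)^2+\ln\cosh\big(50\ell^\pm(z)\big)\Big).
\end{align*}
Let $\sigma\in\{+,-\}$ maximize $c^\sigma(\Delta^\sigma)^2$, and choose $z\in\mathcal B$ with $\ell^\sigma(z)=\Delta^\sigma$. The two negative terms have total size at most $1100\,c^\sigma(\Delta^\sigma)^2$. For $0\le x\le0.75$ we have $\ln\cosh x\ge x^2/2-x^4/12\ge0.45x^2$. So the logarithmic term with index $\sigma$ contributes at least $1125\,c^\sigma(\Delta^\sigma)^2$, and the other logarithmic term is nonnegative. Thus $G(z)$ or $G(-z)$ is at least $c^++c^-$. \qed

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:cost}}\label{app:main}

We first check that Algorithm~\ref{alg} defines a policy. The expression in \eqref{eq:step} is jointly lower semicontinuous in $(y_j^\pm,u_j^\pm,w_j,z)$. For each positive integer $i$, it has a Borel minimizer over $|z|\le i$ \cite[Proposition 7.33]{Bertsekas}. The corresponding minima are Borel and decrease to the infimum over $\R^s$. Using the first $i$ whose minimum is within $\varepsilon$ of the infimum gives a Borel choice of $z_j$. Convexity of $\U$ gives $u_j\in\U$. By induction, the shadows are Borel functions of $y_j$, and $y_j=(y_j^++y_j^-)/2$.

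In both theorems $V_k$ vanishes outside $\K$. Fix $P\in\mathcal P$ and define
\[
S_j:=\min\big\{1,\ \psi(h_j(y_j^+))+\psi(h_j(y_j^-))\big\}.
\]
We claim that
\begin{equation}\label{eq:super}
\E[S_{j+1}\,|\,y_j]\le S_j+\varepsilon .
\end{equation}
This is clear if $S_j=1$. If $S_j<1$, then $V_j(y_j^\pm)>0$, so both shadows are viable. By convexity of $\K$, the history $y_j$ is viable too. Hence $\nu:=P_j(\cdot\,|\,y_j,u_j)\cx\mu_j$.

Put $h^\pm(w):=h_{j+1}(y_j^\pm,u_j^\pm,w)$. The functions $1-h^\pm$ are log-concave, and $\int h^\pm\dd\mu_j=h_j(y_j^\pm)$ by \eqref{eq:dp}. Let
\[
\Phi(w):=\min\Big\{1,\ \inf_z\big[\psi(h^+(w+z))+\psi(h^-(w-z))\big]\Big\}.
\]
Then $S_{j+1}\le\Phi(w_j)+\varepsilon$. For every log-concave $\eta$ with barycenter $\bar w$,
\[
\Phi(\bar w)\le\sum_\pm\psi\Big(\int h^\pm\dd\eta\Big).
\]
Indeed, this is Lemma~\ref{lem:split} if both integrals are at most $1/50$, and otherwise the right side exceeds one. Integrate against the measure $\Pi$ that Lemma~\ref{lem:decomp} provides for $\nu\cx\mu_j$. Jensen's inequality for the concave function $\psi$ gives
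\[
\int\Phi\dd\nu\le\sum_\pm\psi\Big(\int h^\pm\dd\mu_j\Big)=S_j .
\]
This proves \eqref{eq:super}, and hence
\begin{equation}\label{eq:final}
\E S_k\le2\psi(h_0)+k\varepsilon .
\end{equation}

If $y_k\notin\K$, then by convexity at least one shadow lies outside $\K$, and $S_k=1$. Therefore $R(\pi,P)\le\E S_k$. Put $C:=100/(1-e^{-1})<159$, so that $2\psi(t)<Ct$ for $t>0$.

\medskip\noindent\textbf{Theorem~\ref{thm:main}.}
Here $h_0=\Rref\le\alpha$ and $k\varepsilon=\alpha$. By \eqref{eq:final}, $R(\pi,P)\le(C+1)\alpha\le160\alpha$. The policy does not depend on $P$. Letting $\alpha$ decrease to $\Rref$ gives $\Rctx\le160\,\Rref$. \qed

\medskip\noindent\textbf{Theorem~\ref{thm:cost}.}
We have $1-V_k\le\mathbf 1_{\K^c}+\gamma c\mathbf 1_\K$, so $h_0\le\alpha+\gamma J$. For small $\varepsilon$, chosen independently of $P$, inequality \eqref{eq:final} gives $\E S_k\le C(\alpha+\gamma J)$. This proves the risk bound.

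The function $t\mapsto\psi(1-e^{-\gamma t})$ is concave and vanishes at zero. Also $\psi(x)\ge\frac C2(x-25x^2)$ for $x\ge0$, and $\gamma-\gamma^2/2\le1-e^{-\gamma}\le\gamma$. Thus, for $t\in[0,1]$,
\[
\psi(1-e^{-\gamma t})\ge t\,\psi(1-e^{-\gamma})\ge\tfrac C2\gamma(1-26\gamma)\,t .
\]
If both shadows lie in $\K$, then convexity of $c$ and $C\gamma\le1$ give
\[
S_k\ge C\gamma(1-26\gamma)\,c(y_k).
\]
If $y_k\in\K$ but a shadow is outside $\K$, the same bound holds because $S_k=1$. Taking expectations,
\[
(1-26\gamma)\,\E[c(y_k);\,y_k\in\K]\le J+\alpha/\gamma .
\]
The cost bound follows since $c\le1$. \qed

\section{Proof of Theorem~\ref{thm:limits}}\label{app:limits}

(a) Take $k=1$ and the disturbance $w_0=0$, which is dominated by every centered law. For a standard Gaussian reference and $\K=\{|w_0|\ge\delta\}$, we get $\Rctx=1$ and $\Rref\le\delta$. For $\K=\{w_0\le-1\}$ and the reference with mass $1-\delta$ at $-1$ and mass $\delta$ at $(1-\delta)/\delta$, we get $\Rctx=1$ and $\Rref=\delta$.

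\medskip
(b) Every finite convex function is an increasing limit of Lipschitz convex functions. So there are a Lipschitz convex $\varphi$ and a number $t$ with $\int\varphi\dd\mu<t<\int\varphi\dd\nu$. Take $\K=\{\sum_j\varphi(w_j)\le kt\}$ and apply the law of large numbers.

\medskip
(c) Let $Y\sim\mu_1$ have density $we^{-w}$ on $(0,\infty)$. Its mean is $2$ and its mode is $1$. For $q>0$ put
\[
m_-(q)=\E[Y\,|\,Y\le q],\qquad m_+(q)=\E[Y\,|\,Y>q].
\]
The gap $m_+-m_-$ is continuous. It tends to $2$ as $q\to0$ and to infinity as $q\to\infty$. At $q=1$ it equals $\frac52-\frac{2e-5}{e-2}<2$. It therefore attains a minimum $\Gamma<2$ at some $q_*>0$.

Let $\Lambda\ge0$ be a random variable such that $\Prob\{\Lambda\le t\}$ is the largest $\mu_1$-mass of an interval of length $t$. The best interval is a superlevel set of the density, so its left endpoint lies in $[0,1]$. With $p=\Prob\{Y\le q_*\}$, the intervals $I_t=[q_*-pt,\ q_*+(1-p)t]$ have length $t$ and satisfy
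\[
\int_0^\infty\Prob\{Y\notin I_t\}\dd t=\frac{\E(q_*-Y)_+}{p}+\frac{\E(Y-q_*)_+}{1-p}=\Gamma .
\]
For large $t$ they extend below zero and are strictly suboptimal. Hence $\E\Lambda<\Gamma$. Fix $\ell\in(\E\Lambda,\Gamma)$.

Let $\mu_0$ be the law of $\sigma(E-1)$, where $E$ is a standard exponential variable independent of $\Lambda$. Take
\[
\U=[0,1],\qquad\K=\{u_1\le w_1\le u_1+\ell-w_0\}.
\]
Choosing the best interval after observing $w_0$ gives
\[
\Rref=\Prob\{\sigma(E-1)>\ell-\Lambda\}\le e^{-1}\,\E e^{(\Lambda-\ell)/\sigma}.
\]
Since $\Prob\{\Lambda>t\}\le\Prob\{Y>t\}$, the variable $\Lambda$ has an exponential moment. As $\E\Lambda<\ell$, the right side is below $e^{-1}$ for large $\sigma$.

It remains to show that $\Rctx=1$. Take $w_0=0$. If $2\notin[u_1,u_1+\ell]$, take $w_1=2$. Otherwise $u_1\ge2-\ell$, and with $\delta=(\Gamma-\ell)/2$ we have $u_1-\delta\in(0,2)$. The function $m_-$ is an increasing homeomorphism from $(0,\infty)$ onto $(0,2)$, so there is a unique $q$ with $m_-(q)=u_1-\delta$. Then $m_+(q)\ge u_1+\ell+\delta$. Give $w_1$ the law of $\E[Y\,|\,\mathbf 1_{\{Y>q\}}]$. This law is dominated by $\mu_1$, and both of its atoms lie outside $[u_1,u_1+\ell]$. Thus every policy fails with probability one. \qed

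\section{Proof of Theorem~\ref{thm:data}}\label{app:data}

Fix a cell $l$ with $M_l\ge M$ samples, and let $\bar\nu_l=\E\hat\nu_l$. By convexity of $W_1$, we have $W_1(\bar\nu_l,p(\cdot\,|\,\xi))\le\varrho$ for every $\xi$ in the cell.

The ball $\{|w|\le b\}$ contains an $r$-net with $I\le(1+2b/r)^s$ points. Projecting $\hat\nu_l$ and $\bar\nu_l$ onto the net moves each by at most $r$ in $W_1$. If $\hat p_i$ and $\bar p_i$ are the projected masses, independence gives $\operatorname{Var}\hat p_i\le\bar p_i/M_l$. Therefore
\[
\E W_1(\hat\nu_l,\bar\nu_l)\le2r+b\sum_i\E|\hat p_i-\bar p_i|\le2r+b\sqrt{I/M}.
\]
Changing one sample changes $W_1(\hat\nu_l,\bar\nu_l)$ by at most $2b/M_l$. By McDiarmid's inequality \cite{McDiarmid}, this distance exceeds its mean by more than $t$ with probability at most $\exp(-Mt^2/(2b^2))$. A union bound shows that, with probability at least $1-\beta$,
\begin{equation}\label{eq:event}
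W_1(\hat\nu_l,p(\cdot\,|\,\xi))\le\epsilon_M\quad\text{for every $l$ and every $\xi$ in cell $l$}.
\end{equation}
Assume from now on that \eqref{eq:event} holds.

Let $\varphi$ be admissible in \eqref{eq:lambda}, and let $\theta$ be a subgradient of $\varphi$ at a point of the ball. Then $\varphi(w)\ge(\ip\theta w-b|\theta|)_+$ for all $w$. Integrating against $\mu$ gives $\kappa|\theta|\le1$. So $\varphi$ is $1/\kappa$-Lipschitz on the ball, and \eqref{eq:event} implies
\begin{equation}\label{eq:stable}
|\lambda(\hat\nu_l)-\lambda(p(\cdot\,|\,\xi))|\le\epsilon_M/\kappa\quad\text{for every $\xi$ in cell $l$}.
\end{equation}
In particular, $\lambda(p(\cdot\,|\,\xi))\le\hat t$ for all $\xi\in\Xi$.

Now let $\varphi$ be any finite convex function. Both $p(\cdot\,|\,\xi)$ and $\hat\mu$ are centered, so to compare them we may subtract a supporting affine function and assume $\varphi\ge0=\varphi(0)$. Since $\hat t\ge1$, convexity gives $\hat t\varphi(w)\le\varphi(\hat tw)$. Hence
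\[
\int\varphi(w)\,p(\mathsf{d}w\,|\,\xi)\le\hat t\int\varphi\dd\mu\le\int\varphi\dd\hat\mu .
\]
The law $\hat\mu$ is log-concave, and the event \eqref{eq:event} does not involve the control problem. This proves (a).

If $\mu$ dominates every $p(\cdot\,|\,\xi)$, then $\lambda(p(\cdot\,|\,\xi))\le1$, and (b) follows from \eqref{eq:stable}. \qed

\end{document}
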